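# The price of consistency in asynchronous message-passing algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distributed algorithm is consistent if its estimates satisfy a global sum constraint at every step. We determine the worst-case loss of speed caused by this requirement. We start from any deterministic anonymous message-passing algorithm, linear or not, whose limit satisfies the constraint. We assume that it converges at rate $\rho$ in the normalized $\ell_q$ norm, uniformly over all finite networks obeying local rules that are stable under link removal. For $q=1$, there is always a consistent asynchronous algorithm with the same rate. For $1\le q\le\infty$ and degrees at most $\Delta$, where $\Delta\ge3$, the best rate that can be guaranteed is exactly $\max\{\rho,\rho^2(\Delta-1)^{1-1/q}\}$, up to polynomial factors, provided this number is below one. Otherwise there is a linear problem for which no consistent algorithm has a summable error bound independent of the network size. The consistent algorithms reuse the original messages. Their local update rules are shown to exist, but their computational cost is not bounded.

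**Keywords:** Distributed algorithms, consistency, anytime feasibility, conservation laws, PageRank

## 1. INTRODUCTION

Many quantities attached to a large network are computed by iterations in which each node talks only to its neighbors. Solutions of sparse linear equations are one instance (Mou et al., 2015). The best known case is PageRank (Brin and Page, 1998); see Ishii and Tempo (2014) and You et al. (2017). The exact answer often obeys a global constraint: ranks add up to one, or allocations add up to the supply.

Lagoa et al. (2017) pointed out that distributed solvers typically meet such a constraint only in the limit, although they are always stopped earlier. They asked for *consistency* at every step, and achieved it with an asynchronous Kaczmarz method for systems $Hx=g$ with $\mathbf 1^TH=\lambda\mathbf 1^T$. They named more general constraints as the next goal. In distributed optimization the same requirement is called anytime or violation-free feasibility; see Xiao and Boyd (2006), Cherukuri and Cortés (2015), Wu et al. (2022), Liu et al. (2024) and Wu et al. (2025).

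Each of these methods relies on the algebraic or convex structure of its problem. This leaves a general question: if some fast algorithm satisfies the constraint in the limit, must there be a fast algorithm that satisfies it at every step?

We answer this question for deterministic anonymous algorithms whose error bounds hold uniformly over a locally defined class of networks, stable under link removal. In the $\ell_1$ norm no exponential rate is lost, whatever the degrees (Theorem 1). In the $\ell_q$ norm, with degrees at most $\Delta$ and $\Delta\ge3$, the answer for an original rate $\rho$ is governed by

$$\beta:=\Delta-1,\qquad \gamma:=\beta^{1-1/q},\qquad \sigma:=\max\{\rho,\gamma\rho^2\}. \tag{1}$$

Theorems 2 and 3 give three regimes, with asynchronous time counted in sweeps through the links.

1. If $\rho\le\gamma^{-1}$, the rate $\rho$ can be kept.
2. If $\gamma^{-1}<\rho<\gamma^{-1/2}$, the rate $\gamma\rho^2$ can be attained, and in the worst case no better rate can.
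3. If $\rho\ge\gamma^{-1/2}$, consistency can rule out exponential convergence with size-independent constants.

The positive results extend to several nonlinear constraints under a regularity condition (Corollary 1).

The proofs build on several earlier ideas. Conserved quantities of cellular automata are known to have local fluxes (Hattori and Takesue, 1991; Pivato, 2002). Our Lemma 2 is a network analogue of the Mañé lemma in dynamics (see Bousch, 2002), and its proof imitates the required supply of Willems (1972). Jokić and Nakić (2019) prove a related converse statement for linear systems on acyclic graphs. Covering arguments for anonymous networks go back to Angluin (1980). The realization of balanced local statistics by finite graphs appears in Leighton (1982) and Elek (2010). The new work lies in controlling the size and the locality of the flux, which is what determines the asynchronous rate.

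## 2. PROBLEM STATEMENT AND DEFINITIONS

A *network* $G$ is a finite undirected graph with $n\ge1$ nodes and no loops. It need not be connected, and parallel links are allowed. Each link consists of two opposite arcs $e$ and $\bar e$, and $E_v$ is the set of arcs with tail $v$. Nodes and arcs carry data $a_v$ and $a_e$ from arbitrary sets.

The *local data* of $v$ are $a_v$ and the multiset of pairs $(a_e,a_{\bar e})$, $e\in E_v$. We fix a set of permitted local data that is stable under removal of pairs. The class $\mathcal N$ consists of all networks in which every node has permitted local data. Degree bounds, link directions, bounds on weights and port numbers can be expressed in this way.

A *base algorithm* runs in synchronous rounds. In round $t\ge1$ the tail of $e$ sends a message $\mu_e(t)$ along $e$. With $\mu_e(0):=a_e$, the *history* of an arc and the *record* of a node, both of order $t$, are

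$$\tau_t(e):=\big(\mu_e(k),\mu_{\bar e}(k)\big)_{0\le k\le t},\qquad R_t(v):=\big(a_v,\{\tau_t(e):e\in E_v\}\big).$$

The braces denote a multiset. Exchanging the two entries of every pair in a history $\tau$ gives its reverse $\bar\tau$. Messages and real estimates are produced by

$$\mu_e(t+1)=F_t\big(R_t(v),\tau_t(e)\big)\quad(e\in E_v),\qquad x_v(t)=X_t\big(R_t(v)\big). \tag{2}$$

The maps $F_t$ and $X_t$ are arbitrary, but are the same for all nodes and networks. Thus the algorithm is anonymous: it has no globally unique identifiers and is not told $n$.

For a real function $y$ on the nodes or on the arcs, let $\|y\|_q:=(n^{-1}\sum|y|^q)^{1/q}$ and $\|y\|_\infty:=\max|y|$. For functions on the nodes, $\|y\|_1\le\|y\|_q$.

**Assumption 1.** There are $q\in[1,\infty]$, a nonincreasing sequence $\epsilon_t\to0$, and values $w_v$ determined by the local data, such that on every $G\in\mathcal N$ the estimates have a limit $x^*$ with

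$$\|x(t)-x^*\|_q\le\epsilon_t,\qquad \mathbf 1^Tx^*=\mathbf 1^Tw. \tag{3}$$

It suffices to check (3) on networks without parallel links. Indeed, suppose that at most $M$ links join any two nodes. Replace each node by $M$ copies, and replace the $k$th link between $u$ and $v$ by links joining $(u,i)$ to $(v,i+k\bmod M)$. The resulting graph is simple, and every copy has the records of its original.

**Example 1.** (PageRank-like systems). Let the arc data indicate the hyperlinks. Let $A$ be the column-stochastic link matrix, in which a page without outgoing links keeps its rank. The iteration $x(t+1)=\rho Ax(t)+(1-\rho)\mathbf 1$, $x(0)=0$, converges to $n$ times the PageRank. Assumption 1 holds with $q=1$, $w=\mathbf 1$ and $\epsilon_t=\rho^t$, without any degree bound.

More generally, if $Hx^*=g$ and $\mathbf 1^TH=\lambda\mathbf 1^T$, then

$$\lambda x_u^*=g_u+\sum_{v\ne u}(h_{vu}x_u^*-h_{uv}x_v^*).$$

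Here the constraint is explained by an explicit exchange along each link. Assumption 1 does not supply any such formula. ◇

In *asynchronous operation*, an arbitrary schedule activates one link at each step. We divide the steps into consecutive *sweeps*. A sweep ends as soon as every link has been activated during it, and sweep $0$ ends at initialization.

**Problem 1.** Find a deterministic algorithm on $\mathcal N$ whose output $z$ has the following properties.

1. *Uniform convergence:* from the end of sweep $t$ on, $\|z-x^*\|_q\le\eta_t$, where $\eta_t\to0$ depends neither on the network nor on the schedule.
2. *Distributedness:* nodes start from their local data, and only the two ends of the active link communicate.
3. *Sparsity:* only the entries of $z$ at these two ends change.
4. *Consistency:* $\mathbf 1^Tz=\mathbf 1^Tw$ initially and after every step.

**Remark 1.** These are the four requirements of Lagoa et al. (2017), with two changes. The error bound must be uniform in the network, and a step involves one link rather than one row of $H$. A solution of Problem 1 also runs under a row schedule, by activating the links of the selected row one after another.

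## 3. PROPOSED ALGORITHM AND ITS PROPERTIES

A *flux of order $t$* is a real function $\theta$, defined on the histories of order $t$ that occur in $\mathcal N$, such that $\theta(\bar\tau)=-\theta(\tau)$. On a given network we write

$$\theta(e):=\theta(\tau_t(e)),\qquad \operatorname{div}\theta(v):=\sum_{e\in E_v}\theta(e).$$

Both ends of a link can evaluate $\theta$ from what they have already exchanged. The sum of $\operatorname{div}\theta$ over a set of nodes equals the sum of $\theta$ over the arcs leaving that set. In particular, $\mathbf 1^T\operatorname{div}\theta=0$.

The algorithm is specified by fluxes $\theta_t$ of order $t$, for $t\ge0$. It runs (2) with a local synchronizer in the manner of Awerbuch (1985). Each link has a counter $c_e=c_{\bar e}$, and $c_v:=\min_{e\in E_v}c_e$. Initially all counters are zero and $z=w+\operatorname{div}\theta_0$.

When the link of an arc $e$ from $u$ to $v$ is activated, its ends exchange one bit each to test whether $c_u=c_v=c_e$. If the test fails, nothing happens. Otherwise, with $c:=c_e$, they exchange their messages of round $c+1$ and set

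$$z_u^+=z_u+\delta,\qquad z_v^+=z_v-\delta,\qquad c_e^+=c+1,\qquad\text{where }\ \delta:=\theta_{c+1}(e)-\theta_c(e). \tag{4}$$

**Proposition 1.** For any fluxes, algorithm (4) satisfies items 2 to 4 of Problem 1. At all times,

$$z_v=w_v+\sum_{e\in E_v}\theta_{c_e}(e), \tag{5}$$

and from the end of sweep $t$ on all counters are at least $t$.

**Proof.** *Items 2 and 3.* Node $v$ knows $\tau_{c_e}(e)$ for each $e\in E_v$, and hence knows $R_{c_v}(v)$. When the test succeeds, both ends can therefore compute their messages and then $\delta$. No other node is involved.

*Item 4.* Update (4) preserves (5), and the terms of opposite arcs cancel when (5) is summed over $v$.

*Counters.* If all counters are at least $t$, then a link with counter $t$ passes the test at its next activation. The claim follows by induction. ◇

It remains to choose the fluxes. Neighboring links may have different counters, so it is not enough to make $w+\operatorname{div}\theta_t$ close to $x^*$. The fluxes themselves must converge quickly.

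## 4. CONVERGENCE ANALYSIS

The analysis applies Assumption 1 to auxiliary networks built from $G$. The following construction turns a chosen set of arcs into a cut.

Call a list $S=(e_1,\dots,e_m)$ of distinct arcs of $G$ *oriented* if it contains no two opposite arcs. Form an infinite graph with nodes $(v,i)$, $i\in\mathbb Z$, and data copied from $G$. Each arc of $S$ from $u$ to $v$ gives links joining $(u,i)$ to $(v,i+1)$. Every other link, with ends $u$ and $v$, gives links joining $(u,i)$ to $(v,i)$.

The lower half $\{i\le0\}$ is joined to the upper half $\{i\ge1\}$ by exactly $m$ *cut arcs*, which are copies of $e_1,\dots,e_m$. The *depth* of a node is its distance, within its own half, from the ends of the cut arcs. Let $L_k$ and $U_k$ be the sets of lower and upper nodes of depth at most $k$. Let $[L_k,U_l]$ be the network induced on $L_k\cup U_l$. A link changes $i$ by at most one, so

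$$|L_k|,\ |U_k|\le(k+1)n. \tag{6}$$

**Lemma 1.**

(a) Take a finite loopless graph with node data. Label its arcs by histories of order $t$, with reversed labels on opposite arcs. Suppose that at each node the datum and the outgoing labels form a record that occurs in $\mathcal N$. Then the graph, with arc data read from the labels, belongs to $\mathcal N$, and the labels are its true histories.

(b) The network $[L_k,U_l]$ belongs to $\mathcal N$. Its $i$th cut arc has the same history of order $\min\{k,l\}$ as $e_i$ has in $G$.

**Proof.** *Part (a).* All local data are permitted. Suppose that the labels are correct up to round $r<t$. By (2), the messages of round $r+1$ are functions of these truncated labels and of the node data. They agree with the labels, because each record comes from a true execution.

*Part (b).* The local data are those of $G$ with some pairs removed, so they are permitted. Let $h:=\min\{k,l\}$. The case $h=0$ is immediate. A node of depth $j<h$ has lost no links, and its neighbors have depth at most $j+1$. Induction on $r$ shows that its outgoing histories of order $r$ are the same as in $G$ whenever $j+r<h$. Taking $j=0$ and $r=h-1$, we see from (2) that the messages on the cut are correct up to round $h$. ◇

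The next lemma turns an inequality that holds on every network into one that holds at every node.

**Lemma 2.** Let $\varphi$ be a real function of records of order $t$, with $\sum_v\varphi(R_t(v))\ge0$ on every $G\in\mathcal N$. Then there is a flux $\theta$ of order $t$ such that

$$\varphi(R_t(v))+\operatorname{div}\theta(v)\ge0 \tag{7}$$

at every node of every $G\in\mathcal N$.

**Proof.** Only histories and records that occur in $\mathcal N$ are considered. Let $\mathcal W$ be the real vector space generated by symbols $[\tau]$, subject to $[\bar\tau]=-[\tau]$. For a record $R$, let $\chi(R)$ be the sum of $[\tau]$ over its histories, counted with multiplicity.

*Balanced combinations.* We claim that for finite sums with $\alpha_i\ge0$,

$$\sum_i\alpha_i\chi(R^i)=0\quad\Longrightarrow\quad\sum_i\alpha_i\varphi(R^i)\ge0. \tag{8}$$

The premise defines a rational polyhedral cone in $\alpha$. By density and scaling, we may assume that the $\alpha_i$ are integers, not all zero.

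Form two groups of nodes, each containing $\alpha_i$ nodes with record $R^i$. Give each node one half-link for every history in its record. The premise says that each group has equally many half-links labelled $\tau$ and $\bar\tau$. Match those labelled $\tau$ in the first group with those labelled $\bar\tau$ in the second. By Lemma 1(a), the result is a network of $\mathcal N$ with the prescribed records. This proves (8).

*Spanning.* Let $\tau=\tau_t(e)$ and take $S=(e)$. In $[L_t,U_t]$, the sum of $\chi(R_t(v))$ over $v\in L_t$ equals $[\tau]$, by Lemma 1(b). The same applies to $\bar\tau$. Hence every element of $\mathcal W$ is a nonnegative combination of vectors $\chi(R)$.

*Construction.* Define

$$P(\xi):=\inf\Big\{\sum_i\alpha_i\varphi(R^i):\ \alpha_i\ge0,\ \sum_i\alpha_i\chi(R^i)=\xi\Big\}.$$

Spanning gives $P(\xi)<\infty$. Adding a fixed representation of $-\xi$ and using (8) gives $P(\xi)>-\infty$. The function $P$ is sublinear, so the Hahn–Banach theorem provides a linear functional $\ell\le P$. Set $\theta(\tau):=-\ell([\tau])$. Then $\varphi(R)\ge P(\chi(R))\ge\ell(\chi(R))$, which is (7). ◇

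We can now settle the $\ell_1$ case. No degree bound is needed.

**Theorem 1.** Under Assumption 1 there are fluxes $\vartheta_t$ of order $t$ such that, on every $G\in\mathcal N$,

$$\|w+\operatorname{div}\vartheta_t-x^*\|_1\le2\epsilon_t. \tag{9}$$

If $\sum_kk\epsilon_k<\infty$, then algorithm (4) with these fluxes satisfies, from the end of sweep $t$ on,

$$\|z-x^*\|_1\le8\sum_{k\ge t}(k+2)\epsilon_k. \tag{10}$$

**Proof.** *Proof of (9).* Let $\varphi:=x(t)-w$. By (3), $|\mathbf 1^T\varphi|\le n\epsilon_t$ on every network. Apply Lemma 2 to $\epsilon_t-\varphi$ and to $\epsilon_t+\varphi$. This gives fluxes $\theta^+$ and $\theta^-$ with

$$y^+:=\epsilon_t-\varphi+\operatorname{div}\theta^+\ge0,\qquad y^-:=\epsilon_t+\varphi-\operatorname{div}\theta^-\ge0.$$

Let $\vartheta_t:=(\theta^++\theta^-)/2$. Then

$$|\operatorname{div}\vartheta_t-\varphi|=\tfrac12|y^+-y^-|\le\tfrac12(y^++y^-).$$

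The right side has mean $\epsilon_t$ over the nodes. Together with (3), this proves (9).

*Proof of (10).* The difference $\delta:=\vartheta_{t+1}-\vartheta_t$ is a flux of order $t+1$. By (9), $\|\operatorname{div}\delta\|_1\le4\epsilon_t$ on every network of $\mathcal N$.

Fix $G$, and let $S$ list the arcs on which $\delta>0$. This list is oriented. If it is empty, then $\delta=0$ on $G$. Otherwise, Lemma 1(b) shows that in $[L_{t+1},U_{t+1}]$,

$$\sum_{v\in L_{t+1}}\operatorname{div}\delta(v)=\sum_{e\in S}\delta(e)=-\sum_{v\in U_{t+1}}\operatorname{div}\delta(v).$$

By (6), this network has at most $2(t+2)n$ nodes. Hence, on $G$,

$$\|\delta\|_1=\frac2n\sum_{e\in S}\delta(e)\le8(t+2)\epsilon_t. \tag{11}$$

It follows that the limit

$$J(e):=\lim_{t\to\infty}\vartheta_t(e) \tag{12}$$

exists on every arc of every network, and (9) gives $\operatorname{div}J=x^*-w$. After sweep $t$, Proposition 1 yields

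$$|z_v-x_v^*|\le\sum_{e\in E_v}\sum_{k\ge t}|\vartheta_{k+1}(e)-\vartheta_k(e)|.$$

Averaging over $v$ and using (11) proves (10). ◇

**Remark 2.** If the data sets are finite and the degrees are bounded, then (7) is a finite system of linear inequalities. It can be solved once for all networks.

Nonnegativity can also be kept in synchronous operation. Suppose $w=\mathbf 1$ and $x(t)\ge0$. Lemma 2, applied to $1-x_v(t)/(1+\epsilon_t)$, gives $z:=\mathbf 1+\operatorname{div}\theta\ge x(t)/(1+\epsilon_t)$. Then $z/n$ is a probability vector, and $\|z-x^*\|_1=2\|(x^*-z)_+\|_1\le4\epsilon_t$.

Bound (11) allows the flux to concentrate on a few links. For $q>1$ this concentration must be controlled.

**Assumption 2.** All degrees in $\mathcal N$ are at most $\Delta$, where $\Delta\ge3$. Moreover, $\epsilon_t=K\rho^t$ with $K>0$ and $0<\rho<1$.

Recall the notation (1). For a network $G$ with $n$ nodes, define

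$$D_k(m):=8K\beta^2(k+2)^2\sigma^k\min\{n/m,\beta^k\}^{1/q}.$$

The next lemma says that arcs with equal histories carry nearly equal limit flux.

**Lemma 3.** Let Assumptions 1 and 2 hold, with $\sigma<1$. Let $S=(e_1,\dots,e_m)$ and $S'=(e_1',\dots,e_m')$ be oriented lists in $G\in\mathcal N$ such that $\tau_t(e_i)=\tau_t(e_i')$ for all $i$. Then

$$\Big|\sum_{i=1}^m\big(J(e_i)-J(e_i')\big)\Big|\le6m\sum_{k\ge t}D_k(m). \tag{13}$$

**Proof.** For a network $[L,U]\in\mathcal N$ divided into two sides, define

$$\Phi[L,U]:=\sum_{v\in L}(x_v^*-w_v)=-\sum_{v\in U}(x_v^*-w_v), \tag{14}$$

where $x^*$ and $w$ are those of that network. The two sums agree by (3). We will change one side at a time and always evaluate $\Phi$ on the other side.

*Changing one side.* Consider two networks of $\mathcal N$, each with at most $N$ nodes and $m$ numbered cut arcs. Suppose that they have one side in common, including its data and the ends of the cut arcs. Suppose also that this side has depth at most $k+1$, and that corresponding cut arcs have equal histories of order $k$.

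We claim that a node of depth $j$ on the common side has the same outgoing histories of order $r$ in both networks whenever $r\le k+j$. For an arc across the cut we have $j=0$, so this is the hypothesis. For an internal arc it is clear when $r=0$. When $r\ge1$, the other end has depth at least $j-1$. By induction both ends have the same histories of order $r-1$ in the two networks, so they send the same messages in round $r$.

Thus $x_v(k+j)$ and $w_v$ agree in the two networks at all nodes of depth $j$ on the common side. There are at most $m\beta^j$ such nodes. Hölder's inequality and (3), applied in both networks, bound the difference of the two values of $\Phi$ by

$$2\sum_{j=0}^{k+1}(m\beta^j)^{1-1/q}N^{1/q}K\rho^{k+j}\le2K\gamma(k+2)\,\sigma^k\,m^{1-1/q}N^{1/q}. \tag{15}$$

Here we used $\rho^k(\gamma\rho)^j\le\rho^k\max\{1,\gamma\rho\}^{k+1}\le\gamma\sigma^k$.

In every application below, all sides are built from $G$ and have depth at most $k+1$. By (6) and the degree bound, we may therefore take

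$$N=2\min\{(k+2)n,\,2m\beta^{k+1}\}\le4\beta(k+2)\min\{n,m\beta^k\}.$$

The right side of (15) is then at most $mD_k(m)$.

*Growing the sides alternately.* Consider the two changes

$$[L_k,U_k]\ \to\ [L_k,U_{k+1}]\ \to\ [L_{k+1},U_{k+1}].$$

By Lemma 1(b), all three networks have the same cut histories of order $k$. So each change alters $\Phi$ by at most $mD_k(m)$. Also, (9), (6) and Lemma 1(b) give

$$\Big|\Phi[L_k,U_k]-\sum_i\vartheta_k(e_i)\Big|\le4(k+1)n\epsilon_k\longrightarrow0.$$

Summing the changes over $k\ge t$, we obtain

$$\Big|\sum_iJ(e_i)-\Phi[L_t,U_t]\Big|\le2m\sum_{k\ge t}D_k(m). \tag{16}$$

The same bound holds for $S'$ and its network $[L_t',U_t']$.

*Splicing.* Form a network $[L_t,U_t']$ by joining the tail of the $i$th cut arc in $L_t$ to the head of the $i$th cut arc in $U_t'$. Label the new arc by $\tau_t(e_i)=\tau_t(e_i')$. Label the internal arcs by their histories in $[L_t,U_t]$ and $[L_t',U_t']$, respectively.

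By Lemma 1(b), every node keeps its record. By Lemma 1(a), the spliced network belongs to $\mathcal N$ and the labels are its true histories. Hence each of the changes

$$[L_t,U_t]\ \to\ [L_t,U_t']\ \to\ [L_t',U_t']$$

alters $\Phi$ by at most $mD_t(m)$. Combining this with (16) for $S$ and for $S'$ proves (13). ◇

**Theorem 2.** Let Assumptions 1 and 2 hold, with $\sigma<1$. Then there are fluxes for which algorithm (4) solves Problem 1 with

$$\eta_t=C(t+2)^3\sigma^t,$$

where $C$ depends only on $K$, $\rho$, $\Delta$ and $q$.

**Proof.** Fix $t$. We approximate $J$ by a flux of order $t$, first on one network and then on all networks at once.

*One network.* Let $\pi$ be a permutation of the arcs of $G$ that preserves $\tau_t$, and put $d:=J-J\circ\pi$. The maps $e\mapsto\bar e$ and $e\mapsto\pi^{-1}(\overline{\pi e})$ define two perfect matchings on the set of arcs. Their union is bipartite. So the arcs can be colored with two colors in such a way that each color class, and its image under $\pi$, is oriented.

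Split the $m$ arcs with largest $|d|$ into at most four lists, according to their color and the sign of $d$. Apply Lemma 3 to each list and its image. Since $mD_k(m)$ is nondecreasing in $m$, the $m$th largest value of $|d|$ is at most $24\sum_{k\ge t}D_k(m)$.

There are at most $\Delta n$ arcs, and

$$\frac1n\sum_{m=1}^{\Delta n}\min\{n/m,\beta^k\}\le\int_0^\Delta\min\{1/y,\beta^k\}\,dy=1+\ln(\Delta\beta^k).$$

Minkowski's inequality therefore gives

$$\|J-J\circ\pi\|_q\le B_t:=C_0(t+2)^3\sigma^t,$$

with $C_0$ depending only on $K,\rho,\Delta,q$. For $q=\infty$ this is immediate, because $D_k(m)$ does not depend on $m$.

Now average over all such $\pi$. The average of $J(\pi e)$ is the mean of $J$ over the arcs of $G$ with history $\tau_t(e)$. These means change sign under reversal, so they define a flux $\theta^G$, which we extend by zero to the other histories. By convexity,

$$\|J-\theta^G\|_q\le B_t\quad\text{on }G. \tag{17}$$

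*Finitely many networks.* Let $G_1,\dots,G_r\in\mathcal N$. Disjoint unions of copies of them belong to $\mathcal N$, and by (12) each copy keeps its own $J$. For $q=\infty$, applying (17) to their union gives one flux that works for all of them.

For $q<\infty$, consider the antisymmetric functions on the finitely many histories occurring in $G_1,\dots,G_r$. Let $\Theta$ be the compact convex set of those bounded by the largest value of $|J|$ on these networks. For $\alpha$ in the probability simplex, put

$$\Psi(\theta,\alpha):=\sum_{i=1}^r\alpha_i\|J-\theta\|_{q,G_i}^q.$$

For rational $\alpha$, this equals $\|J-\theta\|_q^q$ on a disjoint union in which the copies of $G_i$ contain a fraction $\alpha_i$ of the nodes. By (17) and continuity, $\min_{\theta\in\Theta}\Psi(\theta,\alpha)\le B_t^q$ for every $\alpha$.

The function $\Psi$ is continuous, convex in $\theta$ and linear in $\alpha$, and both domains are compact and convex. The minimax theorem (Sion, 1958) gives $\min_\theta\max_\alpha\Psi=\max_\alpha\min_\theta\Psi$. Hence a single flux satisfies the bound in (17) on all the $G_i$.

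*All networks.* The antisymmetric functions from histories of order $t$ to $[-\infty,\infty]$ form a compact space in the product topology. For each $G$, those satisfying $\|J-\theta\|_q\le B_t$ on $G$ form a closed subset. We have shown that these subsets have the finite intersection property, so they have a common element $\theta_t$. It is real-valued, because every history occurs in some network.

*The error.* Run (4) with the fluxes $\theta_t$. After sweep $t$, Proposition 1 and the identity $\operatorname{div}J=x^*-w$ give

$$|z_v-x_v^*|\le\sum_{e\in E_v}\sum_{k\ge t}|\theta_k(e)-J(e)|.$$

Therefore $\|z-x^*\|_q\le\Delta\sum_{k\ge t}B_k\le C(t+2)^3\sigma^t$. ◇

Since the base algorithm is arbitrary, more general constraints reduce to the scalar case.

**Corollary 1.** Let the estimates take values in $\mathbb R^p$, and replace the constraint in (3) by $\sum_v\phi_v(x_v^*)=0$. Here the maps $\phi_v:\mathbb R^p\to\mathbb R^r$ are determined by the local data and are $\Lambda$-Lipschitz. Suppose that for all $y$ and $b$ there is $y'$ with

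$$\phi_v(y')=b,\qquad |y'-y|\le\Lambda|\phi_v(y)-b|. \tag{18}$$

Then $\sum_v\phi_v(z_v)=0$ can be maintained at every step, together with items 2 and 3 of Problem 1. The asynchronous error bounds of Theorems 1 and 2 remain valid under their respective hypotheses, up to constant factors.

**Proof.** Apply the relevant theorem to each coordinate of $\phi_v(x_v(t))$, with $w=0$. This produces vectors $b_v$ whose sum is always zero. Node $v$ outputs a point $z_v=y'$ given by (18) for $y=x_v(c_v)$ and $b=b_v$. An isolated node outputs $x_v^*$, which its local data determine. Then

$$|z_v-x_v^*|\le(1+\Lambda^2)\,|x_v(c_v)-x_v^*|+\Lambda\,|b_v-\phi_v(x_v^*)|.$$

After sweep $t$, the first term has norm at most $(1+\Lambda^2)\sum_{k\ge t}\epsilon_k$. The theorem bounds the second term. ◇

Condition (18) holds, for instance, for affine maps whose matrices have uniformly bounded right inverses.

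## 5. WORST-CASE EXAMPLES

Two linear systems show that both terms in $\sigma$ are necessary. In each, node $v$ holds a number $g_v\in[-1,1]$, and the base algorithm is the Jacobi iteration started at zero.

**Example 2.** (Paths). Links are directed, and each node has at most one predecessor and at most one successor. Let $p_v=g_v+\rho p_u$ if $u$ precedes $v$, and let $p_v=g_v$ if $v$ has no predecessor. The output is $x_v=(1-\rho)p_v$ if $v$ has a successor, and $x_v=p_v$ otherwise.

Summing the equations gives $\mathbf 1^Tx^*=\mathbf 1^Tg$. The iteration contracts by $\rho$ in the maximum norm, and $|p_v|\le1/(1-\rho)$. Thus Assumption 1 holds for every $q$, with $w=g$ and $\epsilon_t=\rho^t/(1-\rho)$. ◇

**Example 3.** (Paired trees). Each node has a height in $\mathbb Z_{\ge0}$, which is also written on its outgoing arcs. A *vertical* link joins a parent to a child whose height is smaller by one. A *horizontal* link joins two nodes of equal height, and its two arcs carry opposite signs. Each node has at most $\beta$ children and at most one other link. These rules are local and stable under link removal. The networks are forests of rooted trees, with some roots paired by horizontal links.

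Each node has two unknowns. At height zero $p_v=g_v$, and at positive height

$$p_v=\frac\rho\beta\sum_{u\text{ child of }v}p_u.$$

The second unknown is

$$y_v=\begin{cases}\rho\,y_u&\text{if }u\text{ is the parent of }v,\\ \pm\rho\,p_u&\text{if a horizontal arc of sign }\pm\text{ goes from }v\text{ to }u,\\ 0&\text{otherwise.}\end{cases}$$

The output is $x_v=g_vy_v$ at height zero, and $x_v=0$ elsewhere. The iteration contracts by $\rho$ in the maximum norm, and the solution is bounded by one. So the error is at most $\rho^t$ for every $q$.

On an unpaired tree $x^*=0$. Now consider two paired trees with roots of height $s$, where the arc from the first root to the second is positive. Let $\Gamma$ and $\Gamma'$ be the sums of $g$ over their nodes of height zero. The second root has $p=(\rho/\beta)^s\Gamma'$, so

$$\sum_{v\in\text{first tree}}x_v^*=\rho^{2s+1}\beta^{-s}\,\Gamma\Gamma'. \tag{19}$$

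By symmetry, the sum over the second tree is the negative of (19). Thus Assumption 1 holds with $w=0$. ◇

Tagging the node and arc data combines the two examples into one class and one base algorithm, with $K=1/(1-\rho)$.

**Theorem 3.** Let $\Delta\ge3$, $0<\rho<1$ and $1\le q\le\infty$. The combined linear example satisfies Assumptions 1 and 2, and every solution of Problem 1 for it obeys

$$\eta_t\ge\frac{\rho^{t+1}}{t+2},\qquad \sum_{k\ge t}\eta_k\ge\frac\rho8\,(\gamma\rho^2)^t\qquad(t\ge1). \tag{20}$$

In particular, $\limsup_t\eta_t^{1/t}\ge\sigma$ if $\sigma<1$, and $\sum_t\eta_t=\infty$ if $\sigma\ge1$. This remains true if the nodes have unique identifiers and know the graph and the schedule, so that only the numbers $g_v$ are private.

**Proof.** *First inequality.* In Example 2, take the path $v_0,\dots,v_{t+1}$, with $g_{v_0}=\pm1$ and $g=0$ elsewhere. In each sweep, activate the links in order from the end $v_{t+1}$ to the end $v_0$. After $t$ sweeps only $v_0,\dots,v_t$ can have been affected by the sign. But $x^*_{v_{t+1}}=\pm\rho^{t+1}$. For one of the two signs, therefore,

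$$\|z-x^*\|_q\ge\|z-x^*\|_1\ge\rho^{t+1}/(t+2).$$

*Second inequality.* In Example 3, pair two complete $\beta$-ary trees of height $t$, so that $n\le4\beta^t$. Put $g=1$ on the leaves of the first tree. On the leaves of the second tree put $g=+1$ throughout in one instance, and $g=-1$ throughout in the other. Put $g=0$ elsewhere.

In each sweep, activate the horizontal link first and then the vertical links in order of decreasing height. Let $Z$ be the sum of $z$ over the first tree. By (19) and item 1 of Problem 1,

$$Z\longrightarrow\pm\rho^{2t+1}\beta^t$$

in the two instances.

After $k\le t$ sweeps, the sign can have affected only nodes of the second tree with height at most $k$. Hence $Z$ has the same value in both instances at the end of sweep $t$.

By sparsity and consistency, $Z$ changes only when the horizontal link is activated. It then changes by the same amount as $z_u$, where $u$ is the first root. During sweep $k+1$ this happens once, and both before and after it $|z_u-x_u^*|\le n^{1/q}\eta_k$. So in each instance $Z$ moves by at most $2n^{1/q}\sum_{k\ge t}\eta_k$ after sweep $t$. It follows that

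$$2\rho^{2t+1}\beta^t\le4n^{1/q}\sum_{k\ge t}\eta_k\le16\,\beta^{t/q}\sum_{k\ge t}\eta_k,$$

which is the second inequality. The two stated consequences follow directly from (20). Neither argument restricts what the nodes know about the graph or the schedule. ◇

For instance, take $\rho=0.85$ and $\Delta=3$. In the $\ell_1$ norm, the system of Example 3 can be solved consistently at rate $0.85$. In the Euclidean norm $\gamma\rho^2\approx1.02$, so no consistent algorithm has a summable uniform error bound. The Jacobi iteration converges at rate $0.85$ in both norms.

## 6. CONCLUDING REMARKS

For anonymous base algorithms satisfying Assumptions 1 and 2, consistency changes the worst-case rate from $\rho$ to $\max\{\rho,\rho^2(\Delta-1)^{1-1/q}\}$. Uniform exponential convergence can be lost once this number reaches one. The obstruction is congestion: many small corrections may have to pass through one link, whose ends must meanwhile keep accurate estimates. In the $\ell_1$ norm this costs at most a polynomial factor.

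The upper bounds count sweeps and do not bound the memory or computation needed to evaluate the fluxes. Finding compact flux formulas for specific nonlinear problems remains open, as does the best subexponential rate when $\sigma\ge1$.

We also do not treat base algorithms that detect cycles by means of identifiers. These need a different argument, because Lemma 2 fails for functions of whole neighborhoods with their cycles, even if the flux may use a larger neighborhood. Indeed, (7) and the mass transport principle would extend every local inequality valid on finite bounded-degree networks to unimodular ones. By convex separation, this would prove the conjecture of Aldous and Lyons (2007), which is false (Bowen et al., 2024a,b).
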